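# Line-search descent on the Duality Gap needs about half of the constraints in random zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasoulakis, Markakis, Roussakis and Santorinaios solve zero-sum games by descent on the duality gap, taking each direction from a linear program that keeps only some of the constraints. Their fastest variant keeps the top $k$ responses of each player and has no convergence guarantee. We study how small $k$ can be in $n\times n$ games whose entries are independent with a common symmetric density. Our lower bound allows any selection of constraints. It applies to runs that start fully mixed, solve the programs exactly, and take steps shorter than $1$ by exact, constant-factor approximate, or Armijo line search. With high probability, such a run converges to the equilibrium only if one of its programs already returns the exact equilibrium, and this is impossible for $k\le n/2-\omega(\sqrt n)$. Conversely, with high probability the top-$k$ rule with exact line search converges locally for $k\ge n/2+\omega(\sqrt n)$, and globally for $k\ge 0.9n$. For Armijo steps and uniform or Gaussian entries we also bound the accuracy reached: if $k=n^{o(1)}$, then with high probability a run from the uniform profile removes only a vanishing fraction of its initial gap, however long it lasts.

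## 1 Introduction

This paper concerns the limits of descent methods for 2-player zero-sum games. The duality gap of such a game is convex and vanishes exactly at the Nash equilibria. Fasoulakis et al. [2025] minimize it directly. In each iteration they solve a linear program (LP) whose constraints come from the $\rho$-best responses to the current profile, and they move towards its solution. They prove that $O(\frac1\rho\log\frac1\delta)$ iterations give a $\delta$-Nash equilibrium.

Since one large LP solves the game, the appeal of the method is that its LPs may be small. The analysis does not bound their size, however. To control it, Fasoulakis et al. introduce the *Fixed Support Variant*, which keeps only the top $k$ responses of each player. With $k=100$, this is their fastest algorithm on random games. They report that their methods sometimes get stuck when higher precision is requested, and they suggest trying $k=\log n$ or an adaptive $k$.

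This raises the question of whether their convergence theorem extends to small LPs. A hand-made counterexample would say little, because the method is meant for typical games. We therefore ask the question for random games, including the uniform and Gaussian games on which the method was tested.

### 1.1 Our Contributions

We allow the constraints of each LP to be selected arbitrarily, even with knowledge of the whole game. We assume that the LPs are solved exactly. A run is *regular* if its steps are shorter than $1$ and come from an exact, constant-factor approximate, or Armijo line search (Definition 1).

In Section 3 we prove our main result, Theorem 7. Suppose that the game is generic, that the initial profile uses a strategy outside the equilibrium support, and that some strategy in that support is not a best response to any pure strategy. Then *a regular run drives the gap to zero only if one of its directions is the exact equilibrium.* In other words, descent never assembles the equilibrium from the solutions of smaller problems. The main difficulty is exact line search, which can in principle take a long step for very little decrease. We exclude this by identifying all the directions along which the gap can be nearly flat when it is small.

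In Section 4 we treat games with independent entries from a symmetric density. The following statements hold with high probability (Theorem 10).

- If $k\le n/2-\omega(\sqrt n)$, no regular run with $k$ constraints per player converges to the equilibrium from a fully mixed profile. This covers $k=100$ and $k=\log n$, and it forces an adaptive $k$ to grow to about $n/2$.
- The Fixed Support Variant with exact line search converges locally if $k\ge n/2+\omega(\sqrt n)$, and from every profile if $k\ge0.9n$.

Thus $n/2$ is the sharp threshold for local convergence. The threshold for global convergence is determined up to a factor of $1.8+o(1)$.

The lower bound above does not say at which accuracy a run stalls. Theorem 14 bounds this for Armijo steps and uniform or Gaussian entries, again with high probability. With $k\le n^a$ constraints, where $a<1$, a run from the uniform profile retains a fraction $\sqrt{1-a}-o(1)$ of its initial gap forever. For uniform entries, a pure start, and the steps analyzed by Fasoulakis et al., even reaching gap $1/2$ requires an LP with $\Omega((n/\ln n)^{2/3})$ constraints.

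The implementation of Fasoulakis et al. solves its LPs approximately and tunes its steps heuristically. Our asymptotic statements about the idealized method do not conflict with their measurements at $\delta=0.01$.

### 1.2 Related Work

The closest work is Fasoulakis et al. [2025], which adapts the descent phase of Tsaknakis and Spirakis [2008]. We know of no published convergence or non-convergence theorem for the Fixed Support Variant.

Convergence of a descent method to a non-optimal point is known as *jamming*. Including all nearly active constraints, as the $\rho$-best responses do, is the classical remedy [Zoutendijk, 1960; Dem'yanov and Malozemov, 1974]. Wolfe [1975] gave an example of jamming under exact line search. Asl and Overton [2017] proved failure of the gradient method with an Armijo–Wolfe search on an explicit family of nonsmooth convex functions. We borrow from this literature the principle that sufficient decrease makes the steps summable. Those works construct particular functions. Here the failure occurs with high probability on a random instance, and for all selections of constraints at once.

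The support size of a random game was studied by Faris and Maier [1987] and by Jonasson [2004], who showed that its mean is $(1/2+o(1))n$ for Gaussian entries. Cosson and Massoulié [2026] determined the order of the value in that case, and Zhou [2026] obtained limit laws for the support size and the value. We claim no novelty for the fact that the support has size about $n/2$. We include a short proof of the tail bound that we need, valid for every symmetric density. Its idea, relating the size of a basis to the probability that a new constraint is violated, comes from scenario optimization; see Campi and Garatti [2023].

Finally, the deterministic matrix-vector complexity of zero-sum games is now known to be $\tilde\Theta(\delta^{-2/3})$ [Kornowski and Shamir, 2024; Karmarkar et al., 2026]. That bound counts queries on worst-case games, whereas our lower bounds allow infinitely many iterations and full access to the matrix.

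## 2 Preliminaries

A game is a real $n\times n$ matrix $R$, in which the row player maximizes. A profile is a pair $z=(x,y)\in\Delta^{n-1}\times\Delta^{n-1}$, and $e_i$ denotes a pure strategy. The value of the game is $v$, and the duality gap is
$$V(x,y)=\max_i e_i^\top Ry-\min_j x^\top Re_j .$$
A $\delta$-Nash equilibrium has $V\le2\delta$, so lower bounds on $V$ rule out approximate equilibria. We write $BR^\rho_r(y)$ and $BR^\rho_c(x)$ for the rows and columns whose payoff is within $\rho$ of a best response.

For a nonempty set $S$ of rows and a nonempty set $T$ of columns, let
$$\underline v(S)=\min_{y}\max_{i\in S}e_i^\top Ry,\qquad \overline v(T)=\max_x\min_{j\in T}x^\top Re_j,$$
and let $y(S)$ and $x(T)$ be optimal solutions of these LPs. The *direction* of $(S,T)$ and its *LP value* are
$$d(S,T)=(x(T),y(S)),\qquad \gamma(S,T)=\underline v(S)-\overline v(T).$$
A direction is *pure* if both of its strategies are pure. We study the following scheme.

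> **Algorithm 1: Descent with arbitrary constraint sets.**
>
> INPUT: A game $R$ and a profile $z^0$.
>
> For $t=0,1,2,\dots$
>
> 1. Choose nonempty sets $S_t,T_t$ and compute $d^t=d(S_t,T_t)$.
> 2. Choose $\varepsilon_t\in[0,1]$ and set $z^{t+1}=(1-\varepsilon_t)z^t+\varepsilon_td^t$.

The *width* of a run is the largest size of any $S_t$ or $T_t$. The algorithms analyzed by Fasoulakis et al. use the $\rho$-best responses, in which case $\gamma(S_t,T_t)-V(z^t)$ is their minimal $\rho$-directional derivative. The Fixed Support Variant uses the $k$ best rows against $y^t$ and the $k$ best columns against $x^t$, with ties broken arbitrarily.

**Definition 1** (Step rules). Let $\varphi_t(\varepsilon)=V((1-\varepsilon)z^t+\varepsilon d^t)$ and $\theta,c\in(0,1]$. Step $t$ is *$\theta$-efficient* if
$$V(z^t)-V(z^{t+1})\ \ge\ \theta\Big(V(z^t)-\min_{0\le\varepsilon\le\varepsilon_t}\varphi_t(\varepsilon)\Big),$$
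and it is *$c$-Armijo* if
$$V(z^t)-V(z^{t+1})\ \ge\ c\,\varepsilon_t\big(V(z^t)-\gamma(S_t,T_t)\big).$$
A run is *regular* if, for some fixed $\theta$ and $c$, every step has $\varepsilon_t<1$ and is $\theta$-efficient or $c$-Armijo.

Exact line search on any interval $[0,\bar\varepsilon_t]$ is $1$-efficient, and by convexity so is every shorter step. A search that obtains a fraction $\theta$ of the best decrease on its interval is $\theta$-efficient. Both conditions are invariant under positive affine changes of the payoffs.

**Definition 2** (Generic and random games). A matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. A *random game* has independent entries with a common density that is symmetric about some point $\mu$.

A random game is generic almost surely, and submatrices of generic matrices are generic. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

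### 2.1 Warmup: Properties of the Directions

We collect four elementary facts. The first is classical.

**Lemma 3.** *A generic matrix game of any shape has a unique equilibrium $(x,y)$. Its supports $I,J$ have equal size, and they are exactly the sets of best responses to $y$ and $x$. The vector $y_J$ and the value $u$ form the unique solution of*
$$R_{IJ}\,y_J=u\mathbf 1,\qquad \mathbf 1^\top y_J=1, \tag{1}$$
*and the transposed system determines $x_I$.*

*Proof.* Suppose that a strategy with support $J$ gives equal payoffs to $|J|+1$ rows. Restricting these rows to $J$ and appending a column of ones gives a singular matrix. This is impossible, as its determinant is a nonzero integer polynomial in the entries. The same holds for the other player. Hence every equilibrium satisfies
$$|I|\le|BR^0_r(y)|\le|J|\le|BR^0_c(x)|\le|I|,$$
so $I=BR^0_r(y)$ and $J=BR^0_c(x)$. Any optimal $x$ forms an equilibrium with any optimal $y$, so all equilibria have the same supports. The determinant of (1) is an integer polynomial that is nonzero when $R_{IJ}$ is the identity. It is therefore nonzero at $R$, which gives uniqueness. ∎

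For a generic game, we write $z^*=(x^*,y^*)$ for the equilibrium, $I^*,J^*$ for its supports, and $s=|I^*|=|J^*|$. A pair $(S,T)$, or an iteration that uses it, is *complete* if $S\supseteq I^*$ and $T\supseteq J^*$.

**Lemma 4.** *In every game, $\gamma(S,T)\le0$. In a generic game, equality holds if and only if $(S,T)$ is complete. Moreover, $S\supseteq I^*$ implies $y(S)=y^*$, and $T\supseteq J^*$ implies $x(T)=x^*$.*

*Proof.* By the minimax theorem, $\underline v(S)$ is the best guarantee of a row strategy supported in $S$. So $\underline v(S)\le v$, with equality exactly when $S$ supports an optimal strategy. In a generic game this means $S\supseteq I^*$. In that case $z^*$ is an equilibrium of the game with rows $S$, and Lemma 3 gives $y(S)=y^*$. The argument for $T$ is symmetric. ∎

In particular, neither kind of step in Definition 1 increases $V$. The next lemma is essentially the descent lemma of Fasoulakis et al. It shows that the algorithms they analyze produce regular runs.

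**Lemma 5.** *Let $R\in[0,1]^{n\times n}$ and $\rho\in(0,1]$. If $S_t\supseteq BR_r^\rho(y^t)$, $T_t\supseteq BR^\rho_c(x^t)$ and $\varepsilon_t\le\rho/2$, then step $t$ is $1$-Armijo.*

*Proof.* Put $f=\max_ie_i^\top Ry^t$ and $\varepsilon=\varepsilon_t$. After the step, a row of $S_t$ earns at most $(1-\varepsilon)f+\varepsilon\underline v(S_t)$. Any other row earns at most $(1-\varepsilon)(f-\rho)+\varepsilon\le(1-\varepsilon)f$, which is no larger. Adding the symmetric bound for the columns gives $V(z^{t+1})\le(1-\varepsilon)V(z^t)+\varepsilon\gamma(S_t,T_t)$. ∎

**Lemma 6.** *Let $p_t=\prod_{r<t}(1-\varepsilon_r)$. Then $1-p_t\le\sum_{r<t}\varepsilon_r$, and $z^t=p_tz^0+(1-p_t)\bar z$ for some profile $\bar z$. For every profile $\hat z=(\hat x,\hat y)$,*
$$V(z^t)\ \ge\ p_t\big(\hat x^\top Ry^0-(x^0)^\top R\hat y\big)-(1-p_t)V(\hat z). \tag{2}$$

*Proof.* The first two claims follow by induction. The linear function $L(x,y)=\hat x^\top Ry-x^\top R\hat y$ satisfies $-V(\hat z)\le L(z)\le V(z)$ at every profile $z$. Now expand $L(z^t)=p_tL(z^0)+(1-p_t)L(\bar z)$. ∎

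## 3 Descent with Incomplete Programs: Theoretical Analysis

By Lemma 4, the direction of a complete iteration is the exact equilibrium. This section shows that a regular run cannot converge without such an iteration.

**Theorem 7.** *Let $R$ be generic, and suppose that*

- *(H1) $z^0$ gives positive probability to a row outside $I^*$ or to a column outside $J^*$;*
- *(H2) some row of $I^*$ or some column of $J^*$ is not a best response to any pure strategy.*

*Then every regular run from $z^0$ with no complete iteration satisfies $\inf_tV(z^t)>0$. In particular, this holds for every regular run from $z^0$ of width less than $s$.*

The plan is to show that if the gap tended to zero, the steps would be summable. The initial profile would then keep positive weight forever, contrary to (H1).

### 3.1 The Slopes of the Gap

Along a segment towards $d=(x',y')$, the gap is the maximum of $n^2$ affine functions, whose values at $d$ are
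$$b_{ij}(d)=e_i^\top Ry'-(x')^\top Re_j .$$
When the gap is small, an active piece can be nearly flat only if its $b_{ij}(d)$ is nearly zero. There are two evident ways to have $b_{ij}(d)=0$. One is $d=z^*$ with $(i,j)\in I^*\times J^*$. The other is $d=(e_i,e_j)$, which underlies the convergence of continuous best-response dynamics [Hofbauer and Sorin, 2006]. In a generic game, no other kind of direction has a vanishing $b_{ij}$.

**Lemma 8.** *Let $R$ be generic. If $(S,T)$ is not complete and $d=d(S,T)$ is not pure, then $b_{ij}(d)\ne0$ for all $i,j$.*

*Proof.* Let $(I,J)$ be the equilibrium supports of the game with rows $S$ and all columns. Let $(I',J')$ be those of the game with all rows and columns $T$. Replace $R$ by a matrix $X$ of indeterminates, keeping these four sets fixed. Solving (1) on $I\times J$ gives a vector $\mathsf y(X)$ of rational functions over $\mathbb Q$. The transposed system on $I'\times J'$ gives $\mathsf x(X)$. Put
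$$F=\sum_{l\in J}X_{il}\,\mathsf y_l(X),\qquad G=\sum_{l\in I'}\mathsf x_l(X)\,X_{lj}.$$
Then $b_{ij}(d)=F(R)-G(R)$. If this number is zero, algebraic independence gives $F=G$ identically. We compare the variables on which the two functions depend.

If $|I|=1$, then $F$ is a single variable. If $|I|\ge2$, we claim that $F$ depends on exactly the variables indexed by $(I\cup\{i\})\times J$. No other variable occurs in it. Also, $F$ is invariant under permutations of the rows in $I$ and of the columns in $J$, so it depends on all variables of the block $I\times J$ or on none. There are two cases.

- If $i\in I$, then $F$ is the unknown $u$ of (1). It equals $\lambda/|I|$ when the block is $\lambda$ times the identity, so it depends on the block.
- If $i\notin I$, then $\partial F/\partial X_{il}=\mathsf y_l$ for $l\in J$. On a positive diagonal block, $\mathsf y$ is proportional to the vector of reciprocals of the diagonal entries. Thus $\mathsf y_l$ is nonzero, and it is nonconstant because $|I|\ge2$. So $F$ depends on each $X_{il}$ and on the block.

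This proves the claim. Likewise, $G$ is a single variable if $|I'|=1$, and otherwise it depends on exactly the variables in $I'\times(J'\cup\{j\})$.

Since $d$ is not pure, at least one of $F,G$ depends on more than one variable, and hence both do. Therefore $I\cup\{i\}=I'$ and $J=J'\cup\{j\}$. From
$$|I|\le|I'|=|J'|\le|J|=|I|$$
we get $I=I'$ and $J=J'$. Every row of $I$ earns $\underline v(S)$ against $y(S)$, and every column of $J'$ pays $\overline v(T)$ against $x(T)$. Hence $\underline v(S)=x(T)^\top Ry(S)=\overline v(T)$. By Lemma 4 the pair is complete, a contradiction. ∎

### 3.2 Proof of Non-Convergence

We first turn Lemma 8 into a decrease that is proportional to the step length.

**Lemma 9.** *For a generic $R$ and $\theta,c\in(0,1]$, there are $\beta,\kappa>0$ with the following property. Suppose that iteration $t$ is not complete, $d^t$ is not pure, $V(z^t)\le\beta/2$, and the step is $\theta$-efficient or $c$-Armijo. Then*
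$$V(z^t)-V(z^{t+1})\ge\kappa\,\varepsilon_t .$$

*Proof.* There are finitely many pairs $(S,T)$. By Lemmas 4 and 8, some $\beta>0$ satisfies $\gamma(S,T)\le-\beta$ and $\min_{i,j}|b_{ij}(d(S,T))|\ge\beta$ for all incomplete pairs with non-pure directions. A $c$-Armijo step therefore decreases $V$ by at least $c\beta\varepsilon_t$.

Now consider a $\theta$-efficient step. Write $\varphi=\varphi_t$, $b_{ij}=b_{ij}(d^t)$ and $a_{ij}=e_i^\top Ry^t-(x^t)^\top Re_j$, so that
$$\varphi(\varepsilon)=\max_{i,j}\big((1-\varepsilon)a_{ij}+\varepsilon b_{ij}\big).$$
Since $\varphi$ is convex and $\varphi(\varepsilon_t)\le\varphi(0)$, we have $0\le\varphi\le\beta/2$ on $[0,\varepsilon_t]$. At a point of $(0,\varepsilon_t)$ where $\varphi$ is differentiable and $(i,j)$ attains the maximum,
$$|\varphi'(\varepsilon)|=|b_{ij}-a_{ij}|=\frac{|b_{ij}-\varphi(\varepsilon)|}{1-\varepsilon}\ge\frac\beta2 .$$
Let $m$ be the minimum of $\varphi$ on $[0,\varepsilon_t]$. Integrating, we obtain
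$$\frac{\beta\varepsilon_t}{2}\le(\varphi(0)-m)+(\varphi(\varepsilon_t)-m)\le2(\varphi(0)-m)\le\frac2\theta\big(V(z^t)-V(z^{t+1})\big).$$
We can thus take $\kappa=\beta\min\{c,\theta/4\}$. ∎

It remains to deal with pure directions, and this is the purpose of (H2).

**Proof of Theorem 7.** The gap is non-increasing along the run. Suppose that it tends to $0$. By compactness and uniqueness of the equilibrium, $z^t\to z^*$.

Let $\mathcal T$ be the set of iterations with non-pure directions. Lemma 9 applies to all but finitely many of them, and the total decrease of $V$ is finite. Hence $\sum_{t\in\mathcal T}\varepsilon_t<\infty$.

By symmetry, assume that the strategy in (H2) is a row $i\in I^*$. For $t\notin\mathcal T$, the strategy $x(T_t)$ is pure. By Lemma 3, the game with columns $T_t$ then has a pure equilibrium, so $x(T_t)$ is a best response to a pure column. It therefore gives probability zero to row $i$. Consequently, for all $t$,
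$$x_i^{t+1}\le x_i^t-\varepsilon_tx_i^t+\varepsilon_t\mathbf 1\{t\in\mathcal T\}.$$
Summing gives $\sum_t\varepsilon_tx^t_i\le1+\sum_{t\in\mathcal T}\varepsilon_t<\infty$. Since $x_i^t\to x_i^*>0$, it follows that $\sum_t\varepsilon_t<\infty$.

All steps are shorter than $1$, so $p=\prod_t(1-\varepsilon_t)>0$. Lemma 6 gives $z^t\ge pz^0$ coordinatewise, and hence $z^*\ge pz^0$. This contradicts (H1). ∎

## 4 Random Games

We now apply Theorem 7 to random games, and then give quantitative bounds for Armijo steps. The probabilistic lemmas of this section are proved in Appendix A.

### 4.1 The Number of Constraints Needed

**Theorem 10.** *Let $R$ be a random game, let $1\le k\le n$, and let $\lambda\ge0$. In (b) and (c), consider the Fixed Support Variant with exact line search on $[0,\bar\varepsilon]$, for any fixed $\bar\varepsilon\in(0,1]$.*

*(a) If $k\le n/2-\lambda\sqrt n$, then with probability at least $1-2e^{-\lambda^2}-o(1)$, every regular run of width at most $k$ from every fully mixed profile has $\inf_tV(z^t)>0$.*

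*(b) If $k\ge n/2+\lambda\sqrt n$, then with probability at least $1-2e^{-\lambda^2}$, there is $\delta_0>0$ such that the gap tends to $0$ geometrically from every profile with $V\le\delta_0$.*

*(c) If $k\ge0.9n$, then w.h.p. the gap tends to $0$ geometrically from every profile.*

*The number $\delta_0$ in (b) and the rate in (c) may depend on $R$.*

We need three lemmas. They control the support size, hypothesis (H2), and the number of simultaneous best responses.

**Lemma 11.** *In a random game, $\Pr[s\le k]\le2e^{-(n-2k)^2/(4n)}$ for integers $k\le n/2$, and $\Pr[s>k]\le2e^{-(n-2k)^2/(4n)}$ for integers $k\ge n/2$.*

**Lemma 12.** *A random game satisfies (H2) w.h.p.*

**Lemma 13.** *Let $0.9n\le k<n$. In a random game, w.h.p. no mixed strategy of either player has more than $k$ pure best responses.*

**Proof of Theorem 10.** (a) Lemma 11 gives $s<n$ w.h.p., and then every fully mixed profile satisfies (H1). Lemma 12 gives (H2). By Theorem 7, w.h.p. every regular run from a fully mixed profile needs a complete iteration to drive the gap to zero. A run of width at most $k$ has none unless $s\le k$, and this event has probability at most $2e^{-\lambda^2}$.

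(b) With the stated probability, $s\le k$. By Lemma 3, the rows of $I^*$ are strictly better against $y^*$ than all other rows, and likewise for the columns. So the top-$k$ sets are complete in a neighborhood of $z^*$. By compactness, this neighborhood contains $\{V\le\delta_0\}$ for some $\delta_0>0$. On that set $d^t=z^*$, and convexity gives $V(z^{t+1})\le(1-\bar\varepsilon)V(z^t)$.

(c) If $k=n$, every iteration is complete and we argue as in (b). Otherwise rescale the payoffs to $[0,1]$. By Lemma 13, the difference between the largest and the $(k+1)$-st largest coordinate of $Ry$ is positive for every $y$. It is continuous in $y$, so it has a positive minimum. The same holds for the columns. Hence, for some $\rho\in(0,1]$, the top-$k$ sets always contain all $\rho$-best responses. By Lemmas 4 and 5, the step $\varepsilon=\min\{\rho/2,\bar\varepsilon\}$ multiplies the gap by at most $1-\varepsilon$. Exact line search does at least as well. ∎

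### 4.2 Where the Descent Stalls

In this subsection the entries are standard Gaussian or uniform on $[0,1]$, with mean $\mu$ and variance $\sigma^2$. Both laws satisfy, for all real $\xi$,
$$\mathbb E\,e^{\xi(R_{ij}-\mu)}\le e^{\xi^2\sigma^2/2},\qquad \mathbb E(R_{ij}-\mu)^4\le3\sigma^4. \tag{3}$$
We treat the two initial profiles used in the experiments of Fasoulakis et al.

**Theorem 14.** *(a) Let the entries be Gaussian or uniform, and fix $a\in(0,1)$ and $\eta>0$. W.h.p. the following holds for all $k$ and $c\in(0,1]$ with $k/c^2\le n^a$. Every run of width at most $k$ from the uniform profile with $c$-Armijo steps satisfies*
$$V(z^t)\ge(\sqrt{1-a}-\eta)\,V(z^0)\qquad\text{for all }t.$$

*(b) Let the entries be uniform on $[0,1]$, and let $k=k(n)$. There is an absolute constant $C$ such that, w.h.p., every run of width at most $k$ from $(e_1,e_1)$ with $1$-Armijo steps satisfies*
$$V(z^t)\ge1-C\,\frac{k^{3/2}\ln n}{n}\qquad\text{for all }t.$$

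For constant $c$ and $k=n^{o(1)}$, part (a) gives $\inf_tV(z^t)=(1-o(1))V(z^0)$. By Lemma 5, both parts apply to descent over $\rho_t$-best responses with $\varepsilon_t\le\rho_t/2$, whatever the schedule $(\rho_t)$.

The proof compares two effects. A small LP promises a large decrease, so the Armijo condition leaves the run only a small total step length. On the other hand, a large group of good responses cannot be made worse quickly.

**Lemma 15.** *For Gaussian or uniform entries, w.h.p. we have $\gamma(S,T)\le-\sigma/(2\sqrt k)$ for all $k\le n/(50\ln n)$ and all $S,T$ of size at most $k$.*

A set in $\mathbb R^n$ is *increasing* if it is closed under increasing coordinates, and *decreasing* if it is closed under decreasing them.

**Lemma 16.** *Let the entries be Gaussian or uniform. Let $M$ be the set of rows that lie in a fixed increasing Borel set, and $M'$ the set of columns that lie in a fixed decreasing Borel set. With probability at least $1-2/n$, either one of them is empty, or the profile $\hat z$ that is uniform on $M$ and on $M'$ satisfies*
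$$V(\hat z)\le4\sigma\sqrt{\frac{\ln n}{\min\{|M|,|M'|\}}}.$$

**Proof of Theorem 14.** (a) Fix $a'>a$ and $b>0$ with $a'+b<1$ and $\sqrt b>\sqrt{1-a}-\eta$. Put $\ell=\sigma\sqrt{2b\ln n/n}$. Let $M$ consist of the rows with average at least $\mu+\ell$, and $M'$ of the columns with average at most $\mu-\ell$.

Cramér's theorem [Feller, 1971, Section XVI.7] states that a standardized sum of $n$ such entries exceeds $w=o(n^{1/6})$ with probability asymptotic to the standard Gaussian tail at $w$. So $|M|$ and $|M'|$ are binomial with mean $n^{1-b+o(1)}$, and w.h.p. both are at least $n^{a'}$. Lemma 16 then gives $V(\hat z)\le4\sigma\sqrt{\ln n}\,n^{-a'/2}$. By (3) and a union bound over the row and column averages, w.h.p.
$$V(z^0)\le2\sigma\sqrt{\frac{2(\ln n+\ln\ln n)}n}. \tag{4}$$

Assume these events and that of Lemma 15. None of them depends on the run. Each step decreases the gap by at least $c\sigma\varepsilon_t/(2\sqrt k)$, so
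$$1-p_t\le\sum_r\varepsilon_r\le\frac{2\sqrt k}{c\sigma}V(z^0)\le\frac{2n^{a/2}}{\sigma}V(z^0)=o(1).$$
By the choice of $M$ and $M'$, we have $\hat x^\top Ry^0-(x^0)^\top R\hat y\ge2\ell$. Now (2) and (4) give
$$V(z^t)\ge(1-o(1))\,2\ell-8\sqrt{\ln n}\;n^{(a-a')/2}\,V(z^0)\ge(\sqrt b-o(1))V(z^0),$$
uniformly over $t$ and over the runs.

(b) We may assume $k\le n^{2/3}$, since otherwise the bound is trivial for $C\ge1$. Put
$$g=\frac{\sigma}{2\sqrt k},\qquad m=256k\ln n,\qquad\tau=\frac{4m}n,$$
and let $M=\{i:R_{i1}\ge1-\tau/2\}$ and $M'=\{j:R_{1j}\le\tau/2\}$. Their sizes are binomial with mean $2m$, so w.h.p. both are at least $m$. Lemma 16 gives $V(\hat z)\le g/2$, and (2) becomes
$$V(z^t)\ge p_t(1-\tau)-(1-p_t)g/2. \tag{5}$$

By Lemma 15, a $1$-Armijo step satisfies $V(z^{t+1})+g\le(1-\varepsilon_t)(V(z^t)+g)$. Since $V(z^0)\le1$, induction gives $V(z^t)\le p_t-(1-p_t)g$. Comparing this with (5) yields $(1-p_t)g/2\le\tau$. Substituting back into (5),
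$$V(z^t)\ge p_t-2\tau\ge1-\frac{2\tau}g-2\tau=1-O\Big(\frac{k^{3/2}\ln n}n\Big). \qquad ∎$$

**Remark 17.** For Gaussian or uniform entries, the uniform start and $k\le n/(50\ln n)$, the requirement $\varepsilon_t<1$ in Theorem 10(a) holds automatically w.h.p. Indeed, by Lemma 3 a direction $d$ has row and column supports $I,J$ of size at most $k$. Lemma 15 and (4) give
$$V(d)\ge-\gamma(I,J)\ge\frac{\sigma}{2\sqrt k}>V(z^0),$$
so a run with non-increasing gap never takes a full step. In this range, exact line search on all of $[0,1]$ also fails to converge to the equilibrium.

## 5 Conclusions

In random games, the convergence guarantee for descent on the duality gap does not extend to small linear programs. A regular run from a fully mixed profile must at some point solve an LP that contains the whole equilibrium support, which is about half of the game.

Three questions remain open. For exact line search we prove that the limiting gap is positive but do not estimate it, and it would be interesting to know whether Theorem 14(a) extends to that rule. The threshold for global convergence is located only between about $0.5n$ and $0.9n$. Finally, our lower bounds do not cover inexact LP solutions, steps that may increase the gap, or searches that accept any decrease however small. These are natural places to look for a convergent method with small programs.

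## A Missing Proofs from Section 4

Throughout, we shift the payoffs so that $\mu=0$, and $r\in\mathbb R^n$ denotes a fresh random row. The map $R\mapsto-R^\top$ preserves the distribution of the game. It exchanges the players, preserves $s$ and (H2), and changes the sign of $v$.

### A.1 Proof of Lemma 11

Take an infinite sequence of independent rows in $\mathbb R^n$. Let $G_N$ be the game formed by the first $N$ of them, with support size $s_N$ and value $v_N$, so that $R=G_n$. For $m\le n$, let $y^{(m)}$ be the optimal column strategy of $G_m$, and put
$$q_m=\Pr[\,r^\top y^{(m)}<v_m\mid G_m\,].$$
Given $G_m$, the variable $r^\top y^{(m)}$ is symmetric and has no atoms. Hence $q_m\le1/2$ if $v_m\le0$, and $q_m\ge1/2$ if $v_m\ge0$.

Let $N\ge m$. By Lemma 3, the row support of $G_N$ is $\{1,\dots,m\}$ exactly when $s_m=m$ and the other $N-m$ rows earn less than $v_m$ against $y^{(m)}$. In that case $v_N=v_m$. By exchangeability of the rows, for any interval $H$,
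$$\Pr[s_N=m,\ v_N\in H]=\binom Nm\,\mathbb E\big[\mathbf 1\{s_m=m,\ v_m\in H\}\,q_m^{N-m}\big].$$
Take $H=(-\infty,0]$ with $N\le n$, or $H=[0,\infty)$ with $N\ge n$. In both cases $q_m^{n-m}\le2^{N-n}q_m^{N-m}$ whenever $v_m\in H$. Therefore
$$\Pr[s=m,\ v\in H]\le Q_m\Pr[s_N=m],\qquad\text{where } Q_m=\frac{\binom nm2^{-n}}{\binom Nm2^{-N}}. \tag{6}$$

For the lower tail, let $1\le k\le n/2$, $N=2k$ and $H=(-\infty,0]$. For $m\le k$,
$$Q_m=\prod_{l=2k+1}^n\frac l{2(l-m)}\le\prod_{l=2k+1}^n\Big(1-\frac{l-2k}{2(l-k)}\Big)\le\exp\Big(-\sum_{l=2k+1}^n\frac{l-2k}{2n}\Big)\le e^{-(n-2k)^2/(4n)}.$$

For the upper tail, let $n/2\le k<n$, $N=2k+2\le2n$ and $H=[0,\infty)$. For $k<m\le n$,
$$Q_m=\prod_{l=n+1}^N\frac{2(l-m)}l\le\prod_{l=n+1}^N\Big(1-\frac{N-l}l\Big)\le\exp\Big(-\frac{(N-n)(N-n-1)}{4n}\Big)\le e^{-(n-2k)^2/(4n)}.$$

In each case, sum (6) over the indicated $m$ and use $\sum_m\Pr[s_N=m]\le1$. The map $R\mapsto-R^\top$ gives the same bound for the other sign of $v$, which accounts for the factor $2$. The remaining values of $k$ are trivial. ∎

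### A.2 Proof of Lemma 12

Let $B$ be the set of rows that contain the maximum of some column. If (H2) fails, then $I^*\subseteq B$. By the symmetry $R\mapsto-R^\top$, it suffices to show that $E=\{I^*\subseteq B,\ v\le0\}$ has probability $o(1)$. On $E$, Lemma 4 gives $y(B)=y^*$, so every row outside $B$ earns at most $0$ against $y(B)$.

Condition on $B$ and on the rows in $B$. This determines $y(B)$ and the column maxima $m_1,\dots,m_n$. The remaining rows are independent copies of $r$, conditioned on $r_j<m_j$ for all $j$. Let $W$ be the smaller event that $|r_j|<m_j$ for all $j$, and let $\pi$ be its probability for a fresh row. Since $W$ is invariant under $r\mapsto-r$,
$$\Pr\big[r^\top y(B)>0\ \big|\ r_j<m_j\text{ for all }j\big]\ \ge\ \Pr\big[r^\top y(B)>0\text{ and }W\big]=\frac\pi2 .$$
It follows that $\Pr[E]\le\mathbb E\big[(1-\pi/2)^{n-|B|}\big]$.

We have $\pi=\prod_j\max\{0,1-2U_j\}$, where $U_j$ is the probability that a fresh entry exceeds $m_j$. Unconditionally, the $U_j$ are independent, and each is distributed as the minimum of $n$ independent uniform variables on $[0,1]$. Thus $\mathbb EU_j=1/(n+1)$ and $\mathbb EU_j^2\le2/n^2$. So $\sum_jU_j\to1$ and $\sum_jU_j^2\to0$ in probability, which gives $\pi\to e^{-2}$ in probability.

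The positions of the column maxima are independent and uniform. Hence $n-|B|$ is the number of empty bins when $n$ balls are thrown into $n$ bins, which is $(1/e+o(1))n$ in probability. By bounded convergence, $\Pr[E]\to0$. ∎

### A.3 Proof of Lemma 13

We use the theorem of Wendel [1962]: if $n$ independent points of $\mathbb R^k$ have a common density that is symmetric about the origin, then their convex hull contains the origin with probability $\Pr[\mathrm{Bin}(n-1,\frac12)\ge k]$.

Fix distinct rows $i_0,\dots,i_k$. Some $y$ gives them equal payoffs exactly when the origin lies in the convex hull of the $n$ points
$$(R_{i_1j}-R_{i_0j},\ \dots,\ R_{i_kj}-R_{i_0j}),\qquad j=1,\dots,n.$$
These points satisfy Wendel's hypothesis. Let $h<0.47$ be the binary entropy of $0.9$. A union bound over the sets of rows, with the entropy bounds for binomial coefficients and tails, gives probability at most
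$$\binom n{k+1}\Pr\big[\mathrm{Bin}(n-1,\tfrac12)\ge k\big]\le2^{hn}\,2^{-(1-h)(n-1)}\le2^{1-0.06n}.$$
The same bound holds for the other player. ∎

### A.4 Proof of Lemma 15

Scale so that $\sigma=1$, and let $K=\lfloor n/(50\ln n)\rfloor$. Let $\mathcal N$ be the set of row strategies with support of size at most $K$ whose probabilities are multiples of $n^{-2}$. Then $|\mathcal N|\le n^K(n^2+1)^K\le n^{4K}\le e^{0.08n}$.

Fix $\tilde x\in\mathcal N$. The variables $Z_j=\tilde x^\top Re_j/\|\tilde x\|_2$ are independent and symmetric. They have $\mathbb EZ_j^2=1$, and $\mathbb EZ_j^4\le3$ by (3). The Paley–Zygmund inequality gives $\Pr[Z_j^2\ge1/4]\ge3/16$, so $\Pr[Z_j\le-1/2]\ge3/32$. Hence, except with probability $e^{0.08n-3n/32}=o(1)$, every $\tilde x\in\mathcal N$ has a column $j$ with $\tilde x^\top Re_j\le-\|\tilde x\|_2/2$. By (3), w.h.p. all entries also satisfy $|R_{ij}|\le3\sqrt{\ln n}$.

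Let $x$ have support of size at most $k\le K$. Rounding its positive coordinates up or down gives some $\tilde x\in\mathcal N$ with support of size at most $k$ and $\|x-\tilde x\|_1\le1/n$. Since $\|\tilde x\|_2\ge1/\sqrt k$, for large $n$ we get
$$\min_jx^\top Re_j\le-\frac1{2\sqrt k}+\frac{3\sqrt{\ln n}}n\le-\frac1{4\sqrt k}.$$
By the minimax theorem, $\underline v(S)\le-1/(4\sqrt k)$ whenever $|S|\le k$. Symmetrically, $\overline v(T)\ge1/(4\sqrt k)$ whenever $|T|\le k$. ∎

### A.5 Proof of Lemma 16

Let $U$ be the increasing set. Given $M\neq\emptyset$, the rows in $M$ are independent copies of $r$ conditioned on $r\in U$. The inequality of Harris [1960] states that an increasing and a decreasing function of independent variables have non-positive covariance. Together with (3), it gives, for every $\xi\ge0$ and every $j$,
$$\mathbb E[e^{-\xi r_j}\mid r\in U]\le\mathbb E\,e^{-\xi r_j}\le e^{\xi^2\sigma^2/2}.$$
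The Chernoff bound then yields
$$\Pr\Big[\hat x^\top Re_j\le-2\sigma\sqrt{\ln n/|M|}\ \Big|\ M\Big]\le n^{-2}.$$
By a union bound, $\min_j\hat x^\top Re_j\ge-2\sigma\sqrt{\ln n/|M|}$ except with probability $1/n$. Symmetrically, $\max_ie_i^\top R\hat y\le2\sigma\sqrt{\ln n/|M'|}$ except with probability $1/n$. Subtracting the two bounds proves the lemma. ∎
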